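# Regret Bounds for the Decentralized Wald Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents learn the same unknown parameter from private samples. Each pays for its samples, decides alone when to stop, and takes one of finitely many actions. The loss depends on all the actions. The agents share a random seed but never communicate. We determine the minimax regret, up to logarithmic factors, for every nondegenerate Lipschitz loss. It is governed by a selection problem on boundedly many parameter values. With a fixed sample size the selection must satisfy a linear constraint, and adaptive stopping relaxes this to a quadratic one. For affine losses and horizon $T$, the possible rates are $T^{3/4},T^{7/10},T^{15/22},\dots$ and their limit $T^{2/3}$. For semialgebraic losses, the exponent is rational and computable.

## 1 Introduction

Learning agents are often trained apart and deployed together. Radios that have each measured the spectrum must settle on compatible channels, and controllers trained on separate simulation runs must operate one system. It is then not enough for each agent to find a nearly optimal joint plan. Agents with slightly different data may find different plans, and a mixture of two good plans can be very bad.

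We study this difficulty in the decentralized Wald problem of Teneketzis and Ho [15], in which each agent samples privately, stops and acts. When the final loss is weighted by a horizon $T$, the total cost is the regret of an explore-then-commit scheme. For one agent, the minimax regret is typically of order $T^{2/3}$, and a fixed sample size attains it. We ask what replaces this rate for a team.

The works [15, 16] treat two simple hypotheses with a prior and describe the structure of optimal rules. For a continuum of parameters, sharp rates are, to our knowledge, available for only two kinds of loss. The first penalizes collisions. Bubeck and Budzinski [4] obtained regret $\tilde O(T^{4/5})$ from a fixed exploration phase and a random threshold. They then showed, with a finer construction, that two players on three arms lose only a logarithmic factor by not communicating. This was extended to any number of players and arms in [5], and the gap-dependent trade-offs were found in [13]. The second kind penalizes every disagreement and is studied under the name of replicability. Agreement with probability $1-\rho$ multiplies a fixed sample size by $\rho^{-2}$ [11], and Hopkins et al. [10] showed that adaptive stopping reduces this factor to $\rho^{-1}$ in expectation. These results do not tell which rate a general loss has, or whether intermediate rates exist.

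We answer both questions. Our main result is an algorithm and a lower bound that match, up to logarithms, for every finite team with a nondegenerate Lipschitz loss. It has three consequences:

- The regret is always $\tilde O(T^{3/4})$.
- Affine losses already produce infinitely many different rates.
- Adaptive stopping improves the minimax exponent whenever the fixed-sample exponent exceeds $2/3$.

Several ingredients come from earlier work. Sampling until a confidence region fits inside one of several overlapping zones is the single-agent stopping rule of Filippi, Cappé and Garivier [7]. Padding random boundaries with layers is due to [4, 5], and randomly shifted dyadic grids are standard [1]. Connectivity under one-agent changes appears in fault-tolerant computing [2]. Our reduction to boundedly many points is a discrete analogue of the finiteness principle for Lipschitz selections [6]. The lower bound combines the sweep along a segment used in [11] with a device of Modica and Mortola [14].

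Section 2 sets up the model. Section 3 gives the algorithm and the matching bounds, which Section 4 evaluates for several classes of losses. The proofs are in the appendices.

## 2 Team Decision Model

There are $m$ agents. Agent $i$ has a finite action set $A_i$. We write $A=A_1\times\dots\times A_m$ and $K=|A|$. The unknown parameter $\theta$ lies in a compact convex set $\Theta\subset[0,1]^d$, and $\|\cdot\|$ is the supremum norm. A known function $\ell(a,\theta)$ gives the loss of the joint action $a$, whose *gap* is
$$g(a,\theta)=\ell(a,\theta)-\min_{a'\in A}\ell(a',\theta).$$

Each agent has its own stream of i.i.d. observations with law $P_\theta$, and the streams are independent. The agents also have private coins and a shared seed $\xi$ that is independent of the data. Agent $i$ stops after $\tau_i$ observations and outputs $a_i$, using only those observations, its coins and $\xi$. The regret at horizon $T\ge2$ is
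$$\mathbb E_\theta\Big[\sum_i\tau_i\Big]+T\,\mathbb E_\theta[g(a,\theta)].$$

We consider two classes of strategies. The class $\mathcal S_2$ contains all of them. The class $\mathcal S_1$ contains those whose stopping times do not use $\xi$, although their actions may. In particular, $\mathcal S_1$ contains every strategy with fixed sample sizes. For $p\in\{1,2\}$, let $R_p(T)$ be the infimum over $\mathcal S_p$ of the worst-case regret over $\Theta$.

The letters $c,C$ denote positive constants that may depend on the problem, but not on the horizon or on the accuracy parameters $h,\varepsilon$ below.

## 3 The Layered Stopping Algorithm

### 3.1 Barriers and Admissible Pairs

Two joint actions are *adjacent* if they differ in at most one coordinate. Paths in $A$ and components of subsets of $A$ refer to this graph. If each agent follows one of two adjacent joint actions, then the team plays one of those two.

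The *barrier* $b_\theta(a,a')$ is the minimum, over paths from $a$ to $a'$, of the largest gap $g(\cdot,\theta)$ on the path. Endpoints are included, so $b_\theta(a,a)=g(a,\theta)$.

**Definition.** Let $N=2^K$. A pair $(h,\varepsilon)$ of positive numbers is *$p$-admissible* if every set $E\subset\Theta$ of at most $N$ points has a selection $f:E\to A$ such that, for all $\theta,\theta'\in E$,
$$b_\theta\big(f(\theta),f(\theta')\big)\le\omega(\|\theta-\theta'\|),\qquad\text{where }\ \omega(r)=h\big(1+(r/\varepsilon)^p\big).\tag{1}$$

Thus each selected action has gap at most $h$, and nearby parameters receive actions separated by a low barrier. Admissibility is preserved when $h$ increases or $\varepsilon$ decreases. We do not ask for one selection on all of $\Theta$, which often does not exist.

The following lemma explains the number $N$. Consider a finite rooted tree with a set $S(v)\subset A$ at each node, each contained in the set of its parent. Write $x\wedge y$ for the last common ancestor of two leaves. Call a set $E$ of leaves *solvable* if there is $f:E\to A$ such that $f(x)$ and $f(y)$ lie in one component of $S(x\wedge y)$ for all $x,y\in E$, including $x=y$.

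**Lemma 1.** *If every set of at most $N$ leaves is solvable, then one can choose a component $D(v)$ of each $S(v)$ so that each is contained in the component chosen for its parent.*

The proof is in Appendix A.

### 3.2 The Algorithm

The input is a $p$-admissible pair with $\varepsilon\le\min(h,1/2)$. Put $J=\lceil\log_2(1/\varepsilon)\rceil$ and $r_j=2^{-j}$. The seed is a uniform point $U\in[0,1]^d$.

**Cells.** For $1\le j\le J$, let $G_j$ be the union over $l\le d$ of the sets $\{x:x_l\in U_l+r_j\mathbb Z\}$. The cells of level $j$ are the half-open cubes of this grid that meet $\Theta$. Level $0$ has the single cell $\mathbb R^d$. The cells form a tree. For a cell $Q$ of level $j$, set
$$S(Q)=\{a:\ g(a,\theta)\le\omega(r_j)\text{ for some }\theta\in Q\cap\Theta\}.$$
These sets shrink down the tree, and $Q\cap\Theta$ has diameter at most $r_j$. Applying (1) to one parameter from each of at most $N$ leaves shows that those leaves are solvable. Lemma 1 therefore gives nested components $D(Q)$.

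**Walks.** Choose $a(Q)\in D(Q)$ for every cell. If $Q'$ is the parent of $Q$, join $a(Q')$ to $a(Q)$ inside $D(Q')$ by a walk of exactly $K$ steps, with repetitions allowed. All agents make these choices by the same fixed rule.

Concatenating along the cells that contain $\theta$ gives a walk $w_\theta(0),\dots,w_\theta(JK)$. The starting point does not depend on $\theta$. For $k\ge1$, the action $w_\theta(k)$ depends only on the cell of $\theta$ at level $j(k)=\lceil k/K\rceil$. We set $j(0)=1$.

**Zones.** Define the layer widths and their partial sums by
$$u_j=\frac{\varepsilon}{J^2}\Big(\frac{\varepsilon}{r_j}\Big)^{p-1},\qquad z_k=\sum_{l=1}^k u_{j(l)}.$$
Let $I_0=\mathbb R^d$, let $I_k=\{x:\operatorname{dist}(x,G_{j(k)})\ge z_k\}$ for $1\le k\le JK$, and let $I_k=\emptyset$ for $k>JK$. These sets decrease with $k$. The zones are
$$Z_k=I_k\setminus I_{k+2},\qquad 0\le k\le JK.$$
Every point lies in one zone or in two consecutive zones.

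**Stopping.** After $t$ observations, an agent forms a confidence ball $\Delta_t$. For $p=2$, it stops as soon as $\Delta_t\subset Z_k$ for some $k$, or at a cap $\bar n$. For $p=1$, it takes exactly $\bar n$ observations. The radius and the cap are given in Appendix B.

Suppose the final ball lies in $Z_k$. If $k\ge1$, the ball avoids $G_{j(k)}$, so it identifies a cube of level $j(k)$ and hence the action $w(k)$. If $k=0$, that action is already known. The agent plays its own coordinate of $w(k)$. If no zone contains the ball, or if the cube misses $\Theta$, the agent acts arbitrarily.

### 3.3 Performance Analysis

We use the following assumptions, in which $B$ is a constant.

**Assumption 1.** There are estimators $\hat\theta_t$, based on $t$ observations, such that $\mathbb P_\theta(\|\hat\theta_t-\theta\|>x)\le Be^{-tx^2/B}$ for all $\theta$, $t$ and $x>0$.

**Assumption 2.** $\mathrm{KL}(P_\theta,P_{\theta'})\le B\|\theta-\theta'\|^2$ for all $\theta,\theta'\in\Theta$.

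**Assumption 3.** Each $g(a,\cdot)$ is $1$-Lipschitz with values in $[0,1]$.

**Assumption 4.** There is $c_0>0$ such that, for every small $u>0$, some $\theta,\theta'$ with $\|\theta-\theta'\|\le u$ satisfy $g(a,\theta)+g(a,\theta')\ge c_0u$ for all $a$.

The first two assumptions hold for Gaussian means, and for Bernoulli or multinomial probabilities bounded away from $0$ and $1$. The third holds for any Lipschitz loss after rescaling. The fourth is our nondegeneracy condition. It says that somewhere the optimal action changes at first order, and it is used only to show that the regret is at least of the single-agent order $T^{2/3}$.

The next two theorems are proved in Appendices B and C.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let $(h,\varepsilon)$ be $p$-admissible with $\varepsilon\le\min(h,1/2)$. The algorithm belongs to $\mathcal S_p$ and satisfies, for all $\theta$,*
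$$\mathbb E_\theta[g(a,\theta)]\le Ch,\qquad \mathbb E_\theta\Big[\sum_i\tau_i\Big]\le C\varepsilon^{-2}\log^5(1/\varepsilon).$$

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $0<\varepsilon\le h$. Suppose a strategy in $\mathcal S_p$ satisfies $\mathbb E_\theta[g(a,\theta)]\le h$ and $\mathbb E_\theta[\sum_i\tau_i]\le\varepsilon^{-2}$ for all $\theta$. Then $(Ch,\varepsilon)$ is $p$-admissible.*

The exponent $p$ has a simple meaning. A frontier of width $u$, placed at random within a distance $r$, contains the parameter with probability about $u/r$. A fixed sample size forces $u\approx\varepsilon$, so the team can afford a barrier of $hr/\varepsilon$. An adaptive agent pays $u^{-2}$ samples only near the frontier, which costs $1/(ur)$ on average. It can therefore take $u\approx\varepsilon^2/r$ and afford a barrier of $h(r/\varepsilon)^2$. Theorem 2 shows that no strategy does better.

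To express this in terms of regret, define
$$M_p(T)=\inf\{Th+\varepsilon^{-2}:\ (h,\varepsilon)\text{ is $p$-admissible and }\varepsilon\le h\}.$$
This quantity involves no probabilities, and it is at least $T^{2/3}$.

**Theorem 3.** *Under Assumptions 1–4, for $p\in\{1,2\}$ and all large $T$,*
$$c\,M_p(T)\le R_p(T)\le C\,M_p(T)\log^5T.$$
*Without Assumption 4, the same bounds hold for $\max(R_p(T),T^{2/3})$.*

## 4 Application to Specific Losses

Assumptions 1–3 are in force throughout this section. Losses in the examples are rescaled where necessary.

### 4.1 Lipschitz and Semialgebraic Losses

**Theorem 4.**

1. *For every loss, $M_1(T)=O(T^{4/5})$.*
2. *If $M_1(T)=O(T^\alpha)$ with $2/3\le\alpha<1$, then $M_2(T)=O(T^{(2-\alpha)/(4-3\alpha)})$. In particular, $M_2(T)=O(T^{3/4})$ for every loss.*
3. *If $\Theta$ and $\ell$ are semialgebraic, then $M_p(T)\asymp T^{\alpha_p}$ with $\alpha_p$ rational. The exponent is computable when the defining polynomials have rational coefficients.*
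4. *Every rational number in $[2/3,3/4]$ is the exponent $\alpha_2$ of a semialgebraic problem with two agents.*

The proof is in Appendix D. The exponent in part 2 is strictly smaller than $\alpha$ when $2/3<\alpha<1$. This gain requires the stopping times to use the shared seed, since all other stopping rules belong to $\mathcal S_1$.

Part 3 covers finite decentralized POMDPs in which each agent trains on its own generative model, with unknown probabilities bounded away from zero. An action is then a deterministic local policy for a fixed episode length, and the loss is a polynomial in the unknown probabilities.

### 4.2 Affine Losses

#### 4.2.1 Optimal sets and depth

Let $\Theta$ be a polytope and let each $\ell(a,\cdot)$ be affine. An *optimal set* is a set of the form $O(\theta)=\{a:g(a,\theta)=0\}$.

Suppose optimal sets $S_1\supset S_2\supset\cdots$ are revealed one at a time, with equality allowed. After seeing $S_j$, the team must name a component of $S_j$ contained in the component it named before. The *depth* $\kappa\in\{1,2,\dots,\infty\}$ is the supremum of the numbers of rounds for which some rule succeeds against every such sequence.

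#### 4.2.2 The possible rates

**Theorem 5.** *Suppose no joint action is optimal on all of $\Theta$. Put $y_1=2/\kappa$ and $y_2=1/(2^\kappa-1)$, both equal to zero if $\kappa=\infty$. Then, for large $T$,*
$$cT^{\alpha_p}\le R_p(T)\le CT^{\alpha_p}\log^5T,\qquad \alpha_p=\frac{2+y_p}{3+y_p}.$$
*In dimension $d$, the possible depths are exactly $1,\dots,d$ and $\infty$. Each occurs with two agents.*

The proof is in Appendix E. The first values are as follows.

| Depth $\kappa$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| Fixed sample size, $\alpha_1$ | 4/5 | 3/4 | 8/11 | 2/3 |
| Adaptive stopping, $\alpha_2$ | 3/4 | 7/10 | 15/22 | 2/3 |

The excess over the single-agent exponent decays like $1/\kappa$ with fixed sample sizes and like $2^{-\kappa}$ with adaptive stopping.

#### 4.2.3 Constrained channel selection

Each agent picks one of $d$ channels, whose mean rewards form $\theta\in[\eta,1-\eta]^d$ with $0<\eta<1/2$. A known family $\mathcal F$ of at least two $m$-element sets lists the combinations that may be used together. The team receives $\sum_{l\in F}\theta_l$ if the chosen channels form a set $F\in\mathcal F$, and zero otherwise.

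**Corollary.** *If $\mathcal F$ is the family of bases of a matroid, then $\alpha_1=\alpha_2=2/3$. Otherwise, $\alpha_1=4/5$ and $\alpha_2=3/4$.*

The collision constraint of [4, 5] is the uniform matroid. Among constraints of this form, matroids are thus exactly those for which the absence of communication leaves the exponent unchanged.

## 5 Conclusion

The minimax regret of the decentralized Wald problem is determined, up to logarithms, by a selection problem on at most $2^K$ parameter values. This gives the complete list of exponents for affine and for semialgebraic losses. It also shows that adaptive stopping, which does not improve the minimax rate of a single agent, can improve that of a team by a power of the horizon.

We have not optimized the logarithmic factors, and the constant in Theorem 2 is exponential in $K$. For degenerate losses whose regret is below $T^{2/3}$, our results do not identify the rate.

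## A Appendix: Proof of Lemma 1

Let $E$ be a nonempty set of leaves below $v$. Any solution $f$ for $E$ takes all its values in one component of $S(v)$. Let $\Phi(v,E)$ be the set of components obtained in this way, and write $\Phi(v)$ when $E$ consists of all leaves below $v$.

For a child $v'$ of $v$, let $\iota$ send each component of $S(v')$ to the component of $S(v)$ that contains it. Let $E|v'$ be the part of $E$ below $v'$. Leaves below different children have last common ancestor $v$, so restricting and gluing solutions gives
$$\Phi(v,E)=\bigcap_{v':\,E|v'\ne\emptyset}\iota\,\Phi(v',E|v').\tag{2}$$

We show by induction that there is a nonempty set $E_v$ with
$$\Phi(v,E_v)=\Phi(v),\qquad |E_v|\le2^{K-|\Phi(v)|}.$$
At a leaf, take $E_v=\{v\}$. At an internal node, let $k=|\Phi(v)|$ and choose a child $v'$ that minimizes $k'=|\Phi(v')|$. By (2), $\Phi(v)\subset\iota\Phi(v')$, so $k'\ge k$.

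The set $\iota\Phi(v')\setminus\Phi(v)$ has at most $k'-k$ elements. For each of them, choose a child $v''$ such that $\iota\Phi(v'')$ omits it. Let $E_v$ be the union of $E_{v'}$ and the sets $E_{v''}$ of these children. Then (2) gives $\Phi(v,E_v)=\Phi(v)$, and
$$|E_v|\le(k'-k+1)2^{K-k'}\le2^{K-k}.$$

At the root, $E_v$ has at most $N$ leaves and is solvable. Hence $\Phi(v)\ne\emptyset$, and the set of all leaves has a solution $f$. For each node, take the component containing the values of $f$ below that node. ∎

## B Appendix: Proof of Theorem 1

**Confidence regions.** Let $\Delta_t$ be the closed ball with center $\hat\theta_t$ and radius $\sqrt{BL/t}$, and let $\bar n=\lceil4BL/u_1^2\rceil$. Since $u_1\ge\varepsilon^2/J^2$, we can take $L=C\log(1/\varepsilon)$ so that $mB\bar n^2e^{-L}\le\varepsilon$.

Let $\mathcal G$ be the event that every agent's ball contains $\theta$ at all times up to $\bar n$. Its complement has probability at most $\varepsilon/\bar n$. It therefore contributes at most $h$ to the expected gap and at most $1$ to each $\mathbb E\tau_i$. We now work on $\mathcal G$, and put $s=\max\{k:\theta\in I_k\}$.

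**Stopping time.** The grids are nested and $z_k-z_{k-1}=u_{j(k)}$. Hence, for $1\le k\le JK$,
$$\text{every point within distance }u_{j(k)}\text{ of a point of }I_k\text{ lies in }I_{k-1}.\tag{3}$$
Suppose $\Delta_t$ has diameter at most $u_{j(s)}$, and let $k$ be the largest index with $\Delta_t\subset I_k$. By (3), $k\ge s-1$. The widths $u_j$ are nondecreasing, so if $\Delta_t$ met $I_{k+2}$, then (3) would give $\Delta_t\subset I_{k+1}$. This contradicts the choice of $k$. Thus $\Delta_t\subset Z_k$.

Every agent therefore ends with its ball inside a zone, and
$$\tau_i\le\lceil4BL/u_{j(s)}^2\rceil.\tag{4}$$
This includes $p=1$, where all the widths are equal.

**Joint action.** A zone containing $\theta$ has index $s$ or $s-1$. The corresponding actions of the walk are adjacent, so the team plays $w_\theta(s)$ or, if $s\ge1$, possibly $w_\theta(s-1)$. These actions lie in $D(Q)$, where $Q$ is the cell of $\theta$ at level $j(s)-1$.

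For a cell $Q$ of any level $j$ containing $\theta$, and for $a\in S(Q)$,
$$g(a,\theta)\le\omega(r_j)+r_j\le7h(r_j/\varepsilon)^p,$$
because $r_j\ge\varepsilon/2$ and $\varepsilon\le h$. With $Y=(r_{j(s)}/\varepsilon)^p$, the gap of the team is thus at most $28hY$.

**Averaging over the seed.** Since $z_{jK}\le JKu_j$ and the shift is uniform,
$$\mathbb P(s<jK)\le\frac{2d\,z_{jK}}{r_j}\le\frac{2dK}{J}\Big(\frac\varepsilon{r_j}\Big)^p.$$
For $j<J$, the event $j(s)=j$ implies $s<(j+1)K$. Its probability is therefore at most $(8dK/J)(\varepsilon/r_j)^p$. If $j(s)=J$, then $Y\le1$. Summing over levels gives $\mathbb EY\le8dK+1$, which proves the bound on the gap.

Finally, $u_{j(s)}^{-2}$ equals $J^4\varepsilon^{-2}$ for $p=1$ and $J^4\varepsilon^{-2}Y$ for $p=2$. Taking expectations in (4) proves the bound on the sample size. ∎

## C Appendix: Proofs of Theorems 2 and 3

We use the standard change-of-measure inequality for stopping times (see [12, Lemma 1]). The divergence between the laws of an agent's output under $\theta$ and $\theta'$ is at most $\mathbb E_\theta[\tau_i]\,\mathrm{KL}(P_\theta,P_{\theta'})$.

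### Proof of Theorem 2

Let $\pi_x$ be the law of the joint action under the parameter $x$, conditional on $\xi$. It is a product measure. Put $n(x)=\mathbb E_x[\sum_i\tau_i\mid\xi]$. In this proof, $\mathbb E$ averages over $\xi$. Pinsker's inequality and Assumption 2 give, for every $D\subset A$,
$$|\pi_x(D)-\pi_{x'}(D)|\le\sqrt{Bn(x)}\,\|x-x'\|.\tag{5}$$

**Step 1: a product law that is split between components puts mass outside them.** If $D$ is a component of $S\subset A$ and $\pi$ is a product measure, then
$$\pi(D)(1-\pi(D))\le m\,\pi(A\setminus S).\tag{6}$$
To see this, draw $a,a'$ independently from $\pi$ and change $a$ into $a'$ one coordinate at a time. Each of the $m$ resulting actions has law $\pi$. If $a\in D$ and $a'\notin D$, the first of them outside $D$ is outside $S$. A union bound gives (6).

**Step 2: mass rarely crosses a high barrier.** Fix $\theta,\theta'$ at distance $r$ and a constant $\lambda\ge2m$. Define
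$$S=\{a:g(a,\theta)\le\lambda\omega(r)\}.$$
Since $\varepsilon\le h$, we have $r\le\omega(r)$. At each point $x$ of the segment $[\theta,\theta']$, actions outside $S$ therefore have gap at least $\lambda\omega(r)/2$. Consequently
$$\mathbb E\,\pi_x(A\setminus S)\le\frac{2}{\lambda(1+(r/\varepsilon)^p)}.\tag{7}$$

Fix a component $D$ of $S$ and write $q_x=\pi_x(D)$. For $r>0$ we claim that
$$\mathbb E\big[q_x(1-q_x)\sqrt{n(x)}\big]\le\frac1r\sqrt{\frac{2m}\lambda}.\tag{8}$$
If $p=1$, then $n(x)$ does not depend on $\xi$ and is at most $\varepsilon^{-2}$. By (6) and (7), the left side is at most $2m/(\lambda r)$, which suffices. If $p=2$, the Cauchy–Schwarz inequality bounds the left side by $\varepsilon^{-1}(\mathbb E[q_x(1-q_x)])^{1/2}$. Again (6) and (7) give (8).

Let $\Psi(q)=3q^2-2q^3$, so that $\Psi'(q)=6q(1-q)$ and $|\Psi''|\le6$ on $[0,1]$. For points $x,x'$ of the segment at distance $\delta$, Taylor's formula with (5) and (8) gives
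$$\mathbb E|\Psi(q_x)-\Psi(q_{x'})|\le\frac{6\delta}r\sqrt{\frac{2mB}\lambda}+\frac{3B\delta^2}{\varepsilon^2}.$$
Sum over an equal subdivision of the segment and let its mesh tend to zero. This yields
$$\mathbb E|\Psi(q_\theta)-\Psi(q_{\theta'})|\le6\sqrt{2mB/\lambda},\tag{9}$$
which is also trivially true for $r=0$.

**Step 3: choosing a seed.** Fix $E\subset\Theta$ with $|E|\le N$. For each ordered pair $(\theta,\theta')$ in $E$, with its set $S$ from Step 2, require that:

- both $\pi_\theta(A\setminus S)$ and $\pi_{\theta'}(A\setminus S)$ are below $1/(4mK)$;
- $|\Psi(\pi_\theta(D))-\Psi(\pi_{\theta'}(D))|<1/2$ for every component $D$ of $S$.

By (7), (9) and Markov's inequality, some requirement fails with probability at most
$$N^2\Big(\frac{16mK}\lambda+12K\sqrt{\frac{2mB}\lambda}\Big).$$
Choose $\lambda$, depending only on $m,K,B$, so that this is below $1$. Fix a seed that meets all the requirements.

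Let $f(\theta)$ be a most likely action under $\pi_\theta$. Its probability is at least $1/K$. For any pair, $f(\theta)$ and $f(\theta')$ therefore lie in $S$, say in the components $D$ and $D'$. By (6), $\pi_\theta(D)>3/4$ and $\pi_{\theta'}(D')>3/4$. If $D\ne D'$, then $\pi_{\theta'}(D)<1/4$. This contradicts the second requirement, because $\Psi(3/4)-\Psi(1/4)=11/16$.

Hence $D=D'$, so $b_\theta(f(\theta),f(\theta'))\le\lambda\omega(r)$. The pair $(\lambda h,\varepsilon)$ is $p$-admissible. ∎

### Proof of Theorem 3

The pair $(1,1)$ is admissible, so $M_p(T)\le T+1$. Take a pair that attains $M_p(T)$ within a factor $2$, and replace $\varepsilon$ by $\min(\varepsilon,1/2)$. Then $\log(1/\varepsilon)=O(\log T)$, and Theorem 1 gives the upper bound.

Now take a strategy with worst-case regret $R$, and put $R'=\max(R,T^{2/3})$. Theorem 2 applies with $h=R'/T$ and $\varepsilon=R'^{-1/2}\le h$. It gives $M_p(T)\le CR'$.

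It remains to show that $R\ge cT^{2/3}$ under Assumption 4. Suppose $R\le T^{2/3}$, and apply that assumption with $u=T^{-1/3}/\sqrt{2B}$. The laws of the joint action under $\theta$ and $\theta'$ are within total variation distance $u\sqrt{BR/2}\le1/2$. The two expected gaps thus sum to at least $c_0u/2$, so $R\ge c_0uT/4$. ∎

## D Appendix: Proof of Theorem 4

Given $E$ with $|E|\le N$, join its points when they are at distance at most $t$, and call the resulting components *$t$-clusters*. Each has diameter at most $Nt$. Points in different clusters are more than $t$ apart.

**Part 1.** Let $h\le1$. On each $h$-cluster, let $f$ be a constant action that is optimal at one of its points. Within a cluster the barrier is at most $Nh$. Between clusters it is at most $1\le h\,r/h^2$, where $r>h$ is the distance. So $(Nh,h^2)$ is $1$-admissible. Take $h=T^{-1/5}$.

**Part 2.** We first show that if $(h,\varepsilon)$ is $1$-admissible, then $(Ch,\sqrt{h\varepsilon})$ is $2$-admissible. Apply (1) to one representative of each $h$-cluster, and extend $f$ to be constant on clusters. Barriers are $1$-Lipschitz in $\theta$, so within a cluster they are at most $(N+1)h$.

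If two points at distance $r$ lie in different clusters, then $r>h$, and their representatives are within $(2N+1)r$. The barrier is then at most
$$Ch(1+r/\varepsilon)\le Ch\big(1+r^2/(h\varepsilon)\big),$$
as required.

By hypothesis and monotonicity, for every large $T'$ there is a $1$-admissible pair with $h=CT'^{\alpha-1}$ and $cT'^{-\alpha/2}\le\varepsilon\le h$. Hence
$$M_2(T)\le C\big(TT'^{\alpha-1}+T'^{1-\alpha/2}\big).$$
Take $T'=T^{2/(4-3\alpha)}$.

**Part 3.** Admissibility quantifies over $N$ parameters, finitely many selections and finitely many simple paths. By the Tarski–Seidenberg theorem, $M_p$ is therefore a semialgebraic function of the real variable $T$. A positive semialgebraic function is asymptotic to $cT^\alpha$ for some rational $\alpha$, and first-order statements over the reals with rational coefficients are decidable [3]. One can thus enumerate the rationals $\alpha$ and decide for each whether $M_p(T)\asymp T^\alpha$.

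**Part 4.** Let $\Theta=[0,1]$ and $x=\theta-1/2$, and fix a rational $\beta\in[1,2]$. Two agents each choose a sign. The loss is $1$ if they disagree, $|x|^\beta/2$ if they agree on the sign opposite to that of $x$, and $0$ otherwise.

For small $h$, the points $x=\pm(3h)^{1/\beta}$ force the selections $(+,+)$ and $(-,-)$, whose barrier is $1$. So $2$-admissibility requires $\varepsilon^{-2}\ge ch^{-1-2/\beta}$.

Conversely, any $N$ points leave an empty open interval of length $h^{1/\beta}/(N+1)$ in $0\le x\le h^{1/\beta}$. Select $(-,-)$ to its left and $(+,+)$ to its right. This satisfies (1) with $\varepsilon=h^{1/2+1/\beta}/(N+1)\le h$.

Thus $M_2(T)\asymp T^{(\beta+2)/(2\beta+2)}$, and this exponent ranges over all rationals in $[2/3,3/4]$. ∎

## E Appendix: Proofs of Theorem 5 and the Corollary

### Facts about affine losses

If the parameters $\theta^1,\dots,\theta^k$ have a common optimal action, then for every convex combination,
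$$g\Big(a,\sum_j\mu_j\theta^j\Big)=\sum_j\mu_j\,g(a,\theta^j).\tag{10}$$
In particular, a nonempty intersection of optimal sets is an optimal set.

For nonempty $V\subset A$, let $\Theta(V)$ be the polytope on which all actions in $V$ are optimal. By compactness, there is $t_*\in(0,1]$ such that $\Theta(V)\neq\emptyset$ whenever $\max_{a\in V}g(a,\theta)<t_*$ for some $\theta$. In that case, let $\overline V$ be the smallest optimal set containing $V$. It is monotone in $V$.

Hoffman's bound [9] states that the distance to the solution set of a feasible system of linear inequalities is at most a constant times the largest violation. All actions in $\overline V$ are optimal on $\Theta(V)$, and gaps are Lipschitz. So for some $H\ge1$ and all $\theta\in\Theta$,
$$\max_{a\in\overline V}g(a,\theta)\le H\max_{a\in V}g(a,\theta).\tag{11}$$

Assumption 4 also holds. The concave function $\ell^*=\min_a\ell(a,\cdot)$ is not affine, since otherwise an action optimal at a relative interior point would be optimal everywhere. It therefore has a kink at an interior point $\theta_0$ of some segment, with direction $v$. For small $u>0$ and every $a$,
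$$g(a,\theta_0+uv)+g(a,\theta_0-uv)\ge2\ell^*(\theta_0)-\ell^*(\theta_0+uv)-\ell^*(\theta_0-uv)\ge cu.$$
By Theorem 3, it remains to evaluate $M_p$.

### The exponent

Suppose first that $\kappa<\infty$. For small $h$, put $\varepsilon_h=h^{1+y_p/2}$. For $0\le j\le\kappa$, put
$$t_j=h^{j/\kappa}\quad(p=1),\qquad t_j=h^{(1-2^{-j})/(1-2^{-\kappa})}\quad(p=2).$$
These scales decrease from $t_0=1$ to $t_\kappa=h$. Substitution shows that
$$h(t_j/\varepsilon_h)^p=t_{j-1},\qquad1\le j\le\kappa.\tag{12}$$

**The pair $(HNh,\varepsilon_h)$ is admissible.** Fix $E$ with $|E|\le N$, and take $h$ small enough that $Nt_1<t_*$. For a $t_j$-cluster $Q$ with $j\ge1$, let $V(Q)=\bigcup_{\theta\in Q}O(\theta)$. Its actions have gap at most $Nt_j$ on $Q$. So $\overline{V(Q)}$ is defined, and by (11) its actions have gap at most $HNt_j$ on $Q$.

Along nested clusters, these optimal sets form a decreasing sequence. A rule that succeeds for $\kappa$ rounds assigns nested components to the clusters. Choose $f(\theta)$ in the component of the $t_\kappa$-cluster of $\theta$.

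Two points in one $t_\kappa$-cluster have barrier at most $HNh$. Otherwise, let $j\ge1$ be the first level that separates them. Their distance $r$ exceeds $t_j$, and their barrier is at most $HNt_{j-1}$; for $j=1$ this holds because gaps are at most $1$. By (12), the barrier is at most $HNh(r/\varepsilon_h)^p$.

**The pair $(ch,\varepsilon_h)$ is not admissible for small $c$.** For each optimal set $S$, fix $\theta_S$ with $O(\theta_S)=S$. Let $\gamma>0$ be the smallest value of $g(a,\theta_S)$ over all $S$ and all $a\notin S$. Put $t_{\kappa+1}=0$.

Consider the tree of decreasing sequences of optimal sets of length at most $\kappa+1$. Attach to each sequence its last set, and to the root the connected set $A$. To a leaf $\sigma=(S_1,\dots,S_{\kappa+1})$, associate
$$\theta_\sigma=\sum_{j=1}^{\kappa+1}(t_{j-1}-t_j)\,\theta_{S_j}.$$
By (10), every $a\notin S_j$ has $g(a,\theta_\sigma)\ge\gamma t_{j-1}$. Two leaves with the same first $j$ entries have parameters within distance $t_j$.

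Suppose $(ch,\varepsilon_h)$ were admissible with $c<\gamma/2$, and apply (1) to the parameters of any $N$ or fewer leaves. Consider two of these leaves that share their first $j$ entries, where $1\le j\le\kappa+1$. By (12) and $h\le t_{j-1}$, their barrier is at most $2ct_{j-1}<\gamma t_{j-1}$. Their selections are therefore connected inside $S_j$.

So every set of at most $N$ leaves is solvable. Lemma 1 then gives a rule that succeeds for $\kappa+1$ rounds, which is a contradiction.

**Conclusion for finite depth.** Take $h=T^{-1/(3+y_p)}$, so that $Th=\varepsilon_h^{-2}=T^{\alpha_p}$. The first claim gives $M_p(T)\le CT^{\alpha_p}$. By the second claim and monotonicity, every admissible $(h',\varepsilon')$ has $h'>ch$ or $\varepsilon'<\varepsilon_h$. Hence $M_p(T)\ge cT^{\alpha_p}$.

**Infinite depth.** Repeat the clustering argument with $t_0=1$ and $t_j=t_*2^{-j}/N$ for $j\ge1$, stopping at the first $t_j\le h$. Consecutive scales have bounded ratio, so points at distance $r$ have barrier at most $C(h+r)$. Thus $(Ch,h)$ is admissible for both values of $p$, and $M_p(T)\asymp T^{2/3}$.

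### The possible depths

If $S'\subsetneq S$ are optimal sets, then $\Theta(S)$ is a proper face of $\Theta(S')$. A strictly decreasing sequence therefore has at most $d+1$ terms. A rule that succeeds for $d+1$ rounds succeeds forever by ignoring repetitions. So $\kappa\le d$ or $\kappa=\infty$. The latter occurs whenever the loss depends on only one agent's action, since every optimal set is then connected.

To obtain depth $k\le d$, take $\Theta=[0,1]^d$ and $x=(\theta_l-1/2)_{l\le k}$. For $\sigma,\sigma'\in\{-1,0,1\}^k$, write $\sigma\preceq\sigma'$ if they agree wherever $\sigma$ is nonzero. Form the forest whose vertices are the sequences $\sigma_1\preceq\dots\preceq\sigma_j$ with $1\le j\le k$. The parent of a vertex is obtained by deleting its last term, and its label is that last term.

Agent 1 chooses a vertex $v$. Agent 2 chooses a set $e$ that is an edge or a single vertex. The loss is $-\langle\operatorname{label}(v),x\rangle$ if $v\in e$, and $k$ otherwise.

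When $\operatorname{sign}(x)=\sigma$, the optimal set consists of the pairs with $v\in e$ and $\operatorname{label}(v)\succeq\sigma$. Its components correspond to those of the subforest on these vertices, and each of the latter is a full subtree. Decreasing sequences of optimal sets correspond to increasing sequences of sign vectors.

To succeed for $k$ rounds, delete repetitions from the revealed sequence and name the subtree rooted at the resulting vertex. This subtree is a component, because the parent of its root, if there is one, is not optimal.

To defeat any rule in $k+1$ rounds, start from $\sigma=0$. After round $j\le k$, set coordinate $j$ to a nonzero sign different from coordinate $j$ of the label of the current root. That root is no longer optimal, so the next subtree must be rooted strictly deeper. Round $k+1$ would require a sequence of length $k+1$, and the forest has none. Hence $\kappa=k$. ∎

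### Proof of the Corollary

Let $\mathcal P$ be the convex hull of the indicator vectors of the members of $\mathcal F$. All members have size $m$, so a constant may be added to the weights without changing the maximizers. Every face of $\mathcal P$ therefore maximizes some $\theta\in[\eta,1-\eta]^d$. The optimal sets correspond to these faces: each consists of all orderings of the sets at the vertices of one face.

By [8], $\mathcal F$ is the family of bases of a matroid if and only if every edge of $\mathcal P$ exchanges a single element.

In the matroid case, the graph of each face is connected, and each of its edges can be traversed by moving one agent. Every component of an optimal set thus contains an ordering of each vertex of the face. It meets every smaller optimal set and so contains a component of it. Hence $\kappa=\infty$.

Otherwise, some edge joins sets $F,F'$ with $|F\setminus F'|\ge2$. No ordering of $F$ is adjacent to an ordering of $F'$. Reveal the optimal set of this edge, and then that of the endpoint missing from the component the team named. This shows that $\kappa=1$. Theorem 5 gives the exponents in both cases. ∎
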